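# The Price of Shared Memory in Partially Observable Markov Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Internal state methods for partially observable Markov potential games let agents share information and compress it into a finite state. We ask how much of the potential survives this step. Let $m$ be the number of shared states, $\gamma$ a bound on the log-likelihood ratio of one message, and $\beta$ the discount factor. We show that the distance from an exact potential is at most of order $\kappa=\min\{1,\gamma m,\gamma/\sqrt{1-\beta}\}$. This order is attained in every game with a persistent conflict of interest. In memoryless games, a window of length $H$ obeys the same law with $\sqrt H$ in place of $m$, and for two agents $\kappa$ is also the threshold below which improving moves can cycle. Finally, natural policy gradient does not degrade continuously. In one fixed game with exact beliefs, its Nash gap tends to zero when $\gamma=0$, but has lower limit at least $1/4$ for every sufficiently small $\gamma>0$.

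## I. Introduction

Many convergence proofs for independent learning rest on a potential, a single function that records what each agent gains by changing its own policy [2]. Under partial observability, it is also natural to let agents pool some of their information [3]. Yang and Doan [1] combine these ideas for partially observable Markov potential games (POMPGs). Their agents compress the shared history into a finite internal state and run natural policy gradient (NPG). Their bound on the average Nash gap consists of a vanishing term and a belief error, which richer internal states reduce.

That analysis takes the potential as given. However, standard examples other than teams, such as games with decoupled dynamics [4], have a potential because no agent can affect what the others observe. Sharing removes this protection: an action reaches the shared state, the other agents react, and their reaction changes the sender's reward. We ask how the loss of potential grows with the number of shared states, and what it does to NPG.

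Stagewise potentials need not give a dynamic potential [5]. In scalar two-player linear quadratic games, a potential under state feedback forces identical costs after the first stage [6]. The closest work we know is [7, Sec. 3.5], which examines when a stage potential carries over to a repeated game whose players recall recent action profiles. These results concern exact potentials and noiseless information. Approximate potentials, and learning with them, are studied in [8]–[10]. We know of no earlier matching bounds in terms of memory and noise.

**Main Contributions.** We determine the order of the lost potential jointly in memory, noise and discount factor (Theorem 1). The upper bound holds for every POMPG. The lower bound holds for each individual game with a persistent conflict. We then show that the loss produces improvement cycles of the same order, so weighted or ordinal potentials cannot remove it (Theorem 2). Lastly, we show that an arbitrarily small loss can leave NPG with a constant Nash gap (Theorem 3).

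Several tools are borrowed. The limit on what $m$ states can learn goes back to Hellman and Cover [11], and we use the spanning-tree argument of [12], [13]. Our counter is Wald's sequential test [14]. Trade-offs between monitoring noise and discounting appear in bounds on repeated-game equilibria [15], [16], with the square-root scale in [16]. The energy argument for multiplicative weights follows [17].

## II. Problem Formulation

### A. POMPGs with noisy information sharing

There are $n\ge2$ agents and finite sets of states $\mathcal X$, observations $\mathcal Y_i$ and actions $\mathcal U_i$, with $|\mathcal U_i|\ge2$. The initial state has law $\zeta$. At time $k$, the agents independently observe $y_i^k\sim\Omega_i(\cdot|x^k)$ and choose actions $u_i^k$. Then $x^{k+1}\sim P(\cdot|x^k,u^k)$. For $\beta\in(0,1)$ and a reward $f$, write
$$J_f(\pi)=(1-\beta)\,\mathbb E^\pi\sum_{k\ge0}\beta^kf(x^k,u^k).$$
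Agent $i$ has reward $r_i$ and return $J_i=J_{r_i}$.

A policy is *private* if it uses only the agent's own history. We assume throughout that the game is a POMPG before any sharing. That is, there is a function $\phi(x,u)$ such that, with $d_i=r_i-\phi$,
$$J_{d_i}(\pi_i,\pi_{-i})\ \text{ does not depend on }\pi_i\text{ when all policies are private.}\tag{1}$$
Let $\Delta=\max_i(\max d_i-\min d_i)$.

After acting, each agent independently broadcasts a message $z_i^k\sim K_i(\cdot|y_i^k,u_i^k)$ from a finite alphabet. The channels have *leakage* at most $\gamma$ if
$$K_i(z|y,u)\le e^\gamma K_i(z|y',u')\quad\text{for all }i,z,y,u,y',u'.$$
The value $\gamma=\infty$ imposes no restriction and covers noiseless sharing.

Our lower bounds use the *binary channel*. Each action carries a label $\pm1$, and every agent has actions with both labels. The message $z_i\in\{\pm1\}$ has mean $\varepsilon$ times the label of the action, where
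$$\varepsilon=\tanh(\gamma/2).$$
This channel has leakage $\gamma$.

### B. Finite internal states and the potential defect

As in [1], there is a shared internal state $w\in\mathcal W$ and there are local internal states $l=(l_i)\in\mathcal L=\prod_i\mathcal L_i$. These sets are finite. The states start from fixed values and evolve by
$$w^{k+1}=\varphi(w^k,z^k),\qquad l_i^{k+1}=\chi_i(l_i^k,y_i^k,u_i^k).$$
We call $(\mathcal W,w^0,\varphi)$ the *automaton*. A controller $\pi_i$ maps $\hat h_i=(w,l_i,y_i)$ to an action distribution. It is private if it ignores $w$. Let $\Pi$ be the set of controller profiles. Following [8], [9], the *potential defect* is
$$\alpha=\inf_{\Psi:\Pi\to\mathbb R}\ \sup_{i,\pi,\pi_i'}\big|(J_i-\Psi)(\pi_i',\pi_{-i})-(J_i-\Psi)(\pi)\big|.$$
The setting of [1] requires $\alpha=0$.

We measure conflict without reference to sharing. For a private controller profile $\sigma$ and $v=(x,u,l)$, let $V_{ij}^\sigma(v)$ be the value of $J_i-J_j$ when $x^0\sim P(\cdot|x,u)$ and $l^0=l$. The *persistent conflict* is
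$$\Gamma=\max_{i\ne j}\ \max_{\sigma,\sigma':\,\sigma'_{-j}=\sigma_{-j}}\ \min_v\big[V_{ij}^\sigma(v)-V_{ij}^{\sigma'}(v)\big]\ \ge0.\tag{2}$$
For example, suppose two such profiles each induce a single recurrent class on $(x,l)$ and give different long-run averages of $r_i-r_j$. Then $\Gamma$ stays bounded away from zero as $\beta\to1$.

The game is *memoryless* if $P(\cdot|x,u)=\zeta$ and $|\mathcal L|=1$. This covers repeated potential games, with or without private observations. Let $R_i(\sigma)$ then denote the expected stage reward under rules $\sigma_j$ that map observations to action distributions. It is affine in each $\sigma_j$. In this case $\Gamma$ is the largest change that an agent $j$ can cause in some $R_i-R_j$, and $\Gamma=0$ exactly when the $R_i$ agree up to constants.

## III. Internal State Learning Dynamics

We consider two ways of searching $\Pi$. Both aim to reduce
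$$\text{NE-gap}(\pi)=\max_i\sup_{\pi_i'}\big[J_i(\pi_i',\pi_{-i})-J_i(\pi)\big].$$

The first lets one agent at a time switch to a better controller. An *improvement cycle* is a finite sequence of such moves that returns to its starting profile. The changes of any $\Psi$ sum to zero around a cycle, so no cycle has all its gains above $\alpha$.

The second is the simultaneous NPG update of [1]:
$$\pi_i^{t+1}(u_i|\hat h_i)\ \propto\ \pi_i^t(u_i|\hat h_i)\exp\Big(\frac{\eta}{1-\beta}\,Q_i^{\pi^t}(\hat h_i,u_i)\Big).\tag{3}$$
Here $Q_i^\pi$ is the exact, unnormalized discounted reward-to-go. Hidden variables are drawn from their discounted occupancy conditional on $\hat h_i$. Using advantages in place of $Q_i^\pi$ gives the same update.

## IV. Main Results

Fix the game, the local internal states and the channels. Let $\alpha_m$ be the largest defect over automata with at most $m$ states. Let $\alpha_H^{\rm win}$ be the defect when $w$ stores the last $H\ge1$ message profiles, initially padded with blanks. Put
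$$\kappa=\min\Big\{1,\ \gamma m,\ \frac{\gamma}{\sqrt{1-\beta}}\Big\},\qquad
\kappa_H=\min\Big\{1,\ \gamma\sqrt H,\ \frac{\gamma}{\sqrt{1-\beta}}\Big\}.$$

**Theorem 1.** *Let $m\ge3$ and $\gamma>0$. The upper bounds below hold for all channels of leakage at most $\gamma$. The lower bounds hold for the binary channel.*

*(a) For every POMPG,*
$$\frac{\beta}{100}\,\Gamma\kappa\ \le\ \alpha_m\ \le\ 4n|\mathcal X||\mathcal L|\,\Delta\,\kappa .$$

*(b) For every memoryless POMPG,*
$$\frac{\beta}{100}\,\Gamma\kappa\ \le\ \alpha_m\ \le\ 2(n-1)\,\Gamma\kappa .$$

*(c) For every memoryless POMPG, with an absolute constant $c>0$,*
$$c\beta\,\Gamma\kappa_H\ \le\ \alpha_H^{\rm win}\ \le\ n(n-1)\,\Gamma\kappa_H .$$

*Remark 1.* When $\Gamma>0$, three shared states destroy the exact potential at any positive leakage. The worst-case defect then grows linearly in $m$ until the horizon or the reward range caps it. Enlarging the internal state, which reduces the belief error in [1], can therefore carry a cost of its own.

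The architecture also matters. In a memoryless game with $1-\beta\le\gamma^2\ll1$, a counter reaches a defect of order $\Gamma$ with about $1/\gamma$ states. A window needs length about $1/\gamma^2$, and hence exponentially many states.

**Theorem 2.** *Consider a memoryless two-agent POMPG with the binary channel. Suppose each $R_i$ depends on $\sigma_i$, and $R_1$ is not an increasing affine function of $R_2$. There is $c_G>0$, depending only on the stage game and its labels, such that for all $\gamma>0$, $\beta\ge1/2$ and $m\ge7$:*

- *some automaton with at most $m$ states has an improvement cycle of four moves, each gaining at least $c_G\kappa$;*
- *no automaton with at most $m$ states has an improvement cycle whose gains all exceed $2\Gamma\kappa$.*

*Remark 2.* If $R_1$ is an increasing affine function of $R_2$, there are no improvement cycles at all. The theorem applies even to $r_i=u_i\in\{0,1\}$, where neither agent's reward involves the other.

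**Theorem 3.** *There are a two-agent POMPG with $\beta=1/2$, a five-state automaton and $\gamma_0>0$ with the following property. Use the binary channel, and run (3) from the uniform policy with any $\eta\in(0,1/2]$. Then*
$$\lim_{t\to\infty}\text{NE-gap}(\pi^t)=0\ \text{ if }\gamma=0,\qquad
\liminf_{t\to\infty}\text{NE-gap}(\pi^t)\ge\tfrac14\ \text{ if }0<\gamma\le\gamma_0 .$$
*Moreover, the shared internal state gives the same belief as the full message history.*

*Remark 3.* In Theorem 3 the belief error $d_b$ of [1] is zero, the step size of [1] is allowed, and $\alpha=O(\gamma)$. The result does not contradict [1], which assumes $\alpha=0$. It shows that the limiting average gap of (3) admits no bound that vanishes with $\alpha$ and $d_b$.

We have not optimized the dependence on $n$ and $|\mathcal X||\mathcal L|$ in Theorem 1. For games that are not memoryless and have $\Gamma=0$, that theorem gives only an upper bound.

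### A. Proof of Theorem 1

We use three lemmas, proved in the Appendix. The discounted occupancy of a Markov chain is $(1-\beta)\sum_k\beta^k\Pr(X^k=\cdot)$. Total variation distance takes values in $[0,1]$.

**Lemma 1.** *Consider two processes on a finite set. Suppose that, given any past, their next-step probabilities are within a factor $e^\lambda$ of each other.*

*(i) Given a common past, the laws of the next $k$ steps are within total variation $\lambda\sqrt k/2$.*

*(ii) If both are Markov chains on $M$ states with the same initial law, their discounted occupancies are within total variation*
$$\min\Big\{2\lambda M,\ \frac{\lambda}{2\sqrt{1-\beta}}\Big\}.$$

An *$L$-counter* starts at $0$, adds inputs $\pm1$, and stops on reaching $\pm L$. Let $T\ge1$ be its stopping time and $S$ its final sign.

**Lemma 2.** *Let the inputs be i.i.d. with mean $a\tanh(\lambda/2)$, where $a=\pm1$ and $\lambda>0$. Then $S$ and $T$ are independent, the law of $T$ does not depend on $a$, and $\mathbb ES=a\tanh(\lambda L/2)$. If $L^2\le1/(1-\beta)$, then $\mathbb E\beta^T\ge\beta/4$.*

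**Lemma 3.** *For odd $N$, the majority of $N$ i.i.d. signs of mean $\varepsilon\ge0$ has mean at least $\frac14\min\{1,\varepsilon\sqrt N\}$.*

We also use two elementary inequalities:
$$\tanh x\ge\tfrac34\min\{1,x\}\quad(x\ge0),\qquad \beta^t\ge\beta/4\quad\big(t\in\mathbb N,\ 1\le t\le\tfrac1{1-\beta}\big).\tag{4}$$
For the second, $t\ge2$ forces $\beta\ge1/2$, and then $\beta^{1/(1-\beta)}\ge1/4$.

**Upper bound in (a).** Take $\Psi=J_\phi$. We must bound the effect of $\pi_i$ on $J_{d_i}$, which is trivially at most $\Delta$.

Define a reference system by replacing each $K_j$ with one fixed row of $K_j$. Its messages are independent of the play. Conditional on the whole message sequence, $w^k$ is deterministic and every controller is a private policy. By (1), the reference return $\bar J_{d_i}(\pi)$ does not depend on $\pi_i$.

For fixed $\pi$, the triple $(x,l,w)$ is a Markov chain in both systems, and the transition probabilities are within a factor $e^{n\gamma}$. The conditional mean of $d_i$ given $(x,l,w)$ is the same in both. Lemma 1(ii) gives
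$$|J_{d_i}(\pi)-\bar J_{d_i}(\pi)|\le\Delta\min\Big\{2n\gamma|\mathcal X||\mathcal L|m,\ \frac{n\gamma}{2\sqrt{1-\beta}}\Big\}.$$
Applying this to $\pi$ and to $(\pi_i',\pi_{-i})$ proves the bound.

**Upper bounds in (b) and (c).** Let $D_i(\sigma)$ be the expected stage value of $d_i$. By (1), it does not depend on $\sigma_i$. Since $R_i-R_j=D_i-D_j$, changing $\sigma_j$ changes $D_i$ by at most $\Gamma$. The range of $D_i$ therefore has length at most $(n-1)\Gamma$.

The state $x^k$ is independent of $w^k$, so
$$J_{d_i}(\pi)=\sum_w\rho^\pi(w)\,D_i\big(\pi_{-i}(\cdot|w,\cdot)\big),$$
where $\rho^\pi$ is the discounted occupancy of the Markov chain $w^k$. Changing $\pi_i$ changes its transition probabilities by a factor of at most $e^\gamma$. Hence
$$\alpha\le(n-1)\Gamma\min\Big\{1,\ 2\gamma|\mathcal W|,\ \frac{\gamma}{2\sqrt{1-\beta}}\Big\},\tag{5}$$
which proves the upper bound in (b).

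For a window, condition on the messages that precede it and apply Lemma 1(i) to the message process. At every time, the law of $w^k$ is within $n\gamma\sqrt H/2$ of its reference law, which does not depend on $\pi$. Thus $\alpha_H^{\rm win}\le n(n-1)\Gamma\gamma\sqrt H$. Together with (5), this proves the upper bound in (c).

**Lower bounds in (a) and (b).** Suppose agents $i$ and $j$ each have two controllers, indexed by $a,b\in\{\pm1\}$, and the other controllers are fixed. Let $F(a,b)$ be the resulting value of $J_i-J_j$. Writing $F=(J_i-\Psi)-(J_j-\Psi)$ gives the approximate form of the four-cycle test of [2]:
$$\Big|\sum_{a,b}ab\,F(a,b)\Big|\le4\alpha.\tag{6}$$

Take $i,j,\sigma,\sigma'$ attaining (2). Let the automaton be an $L$-counter that reads agent $i$'s messages, where
$$L=\min\big\{\lfloor(m-1)/2\rfloor,\ \lfloor(1-\beta)^{-1/2}\rfloor\big\}\ge1 .$$
It has $2L+1\le m$ states. Use the following controllers.

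- Controller $a$ of agent $i$ always plays a fixed action with label $a$.
- Controller $b$ of agent $j$ follows $\sigma_j$, except that it switches to $\sigma_j'$ from time $T$ onward if $S\ne b$.
- All other agents follow $\sigma$.

For a deterministic $t\ge1$, let $e_t$ be the value of $J_i-J_j$ when $j$ never switches, minus its value when $j$ switches at time $t$. We have $J_i-J_j=J_{d_i}-J_{d_j}$. By (1), $e_t$ is therefore the same for every private policy of agent $i$. Evaluating it at $\sigma_i$ gives
$$e_t=\beta^t\,\mathbb E\big[(V^\sigma_{ij}-V^{\sigma'}_{ij})(x^{t-1},u^{t-1},l^t)\big]\ge\beta^t\Gamma .$$

Under controller $a$, agent $i$'s messages are i.i.d. and independent of all other sources of randomness. Conditioning on them and using Lemma 2 yields
$$F(a,1)-F(a,-1)=\mathbb E[S\,e_T]=a\tanh(\gamma L/2)\,\mathbb Ee_T .$$
By (6), $\alpha\ge\frac12\tanh(\gamma L/2)\cdot\beta\Gamma/4$. Since $L\ge\frac14\min\{m,(1-\beta)^{-1/2}\}$, (4) gives $\tanh(\gamma L/2)\ge3\kappa/32$. Therefore $\alpha\ge3\beta\Gamma\kappa/256\ge\beta\Gamma\kappa/100$.

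**Lower bound in (c).** Let $N$ be the largest odd integer not exceeding $\min\{H,1/(1-\beta)\}$. Keep the controllers above for all agents except $j$. Controller $b$ of agent $j$ plays $\sigma_j'$ when $k\ge N$ and the majority of $i$'s last $N$ messages differs from $b$. Otherwise it plays $\sigma_j$.

Replacing $\sigma_j$ by $\sigma_j'$ lowers $R_i-R_j$ by $\Gamma$, whatever agent $i$ plays. By (6) and Lemma 3,
$$\alpha_H^{\rm win}\ge\tfrac18\beta^N\Gamma\min\{1,\varepsilon\sqrt N\}.$$
The claim follows from (4) and $N\ge\frac13\min\{H,1/(1-\beta)\}$. ∎

### B. Proof of Theorem 2

The second assertion follows from Theorem 1(b) and Section III. We construct the cycle in three steps.

**Step 1: a direction of conflict.** The derivative $\partial_1R_1$ depends only on $\sigma_2$, and $\partial_2R_2$ only on $\sigma_1$. The fully mixed profiles at which both are nonzero thus form a nonempty open product set $O$.

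We claim that some $\bar\sigma\in O$ has a tangent direction $\xi=(\xi_1,\xi_2)$ with
$$dR_1(\bar\sigma)\xi>0>dR_2(\bar\sigma)\xi.\tag{7}$$
Otherwise $dR_1=\mu(\sigma)\,dR_2$ on $O$, with $\mu>0$. The $\sigma_1$-component of this identity shows that $\mu$ does not depend on $\sigma_1$. The other component shows that it does not depend on $\sigma_2$. Then the polynomial $R_1-\mu R_2$ is constant, contrary to the hypothesis.

Scale $\xi$ so that $\bar\sigma_i\pm\xi_i$ are fully mixed. Choose tangent directions $\omega_i$ with $\partial_iR_i(\bar\sigma)\omega_i=1$.

**Step 2: the controllers.** The automaton runs an $L$-counter on agent 1's messages, then one on agent 2's. It then stores the two signs $s=(s_1,s_2)$ forever. This takes $3(2L-1)+4=6L+1$ states. Set
$$L=\min\big\{\lfloor(m-1)/6\rfloor,\ \lfloor(1-\beta)^{-1/2}\rfloor,\ \max(1,\lfloor1/\gamma\rfloor)\big\}.$$
Then $c'\kappa\le L\varepsilon\le1$ for an absolute constant $c'>0$.

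Fix a small $\delta>0$. Agent $i$ has two controllers, indexed by $a_i=\pm1$. While its own counter runs, it uses a rule $\psi_i^{a_i}$ that mixes two fixed actions so that the label has mean $\delta a_i$. While the other counter runs, it plays $\bar\sigma_i$. In the final state $s$ it plays $\bar\sigma_i+a_i\xi_i^s$, where
$$\xi_1^s=s_2\xi_1+(1+s_1s_2)\lambda_1\omega_1,\qquad
\xi_2^s=s_1\xi_2+(1-s_1s_2)\lambda_2\omega_2 .$$
The scalars $\lambda_1,\lambda_2$ will be chosen to cancel the cost of signalling.

By Lemma 2, the two signs and the two stopping times are independent. Moreover, $B=\mathbb E\beta^T\ge1/8$, and $\mathbb Es_i=a_i\vartheta$ with $\vartheta=\tanh(L\operatorname{artanh}(\delta\varepsilon))$. By (4) and concavity of $\tanh$,
$$\tfrac34c'\delta\kappa\le\vartheta\le L\delta\varepsilon\le\delta .$$

**Step 3: the payoffs.** The three phases give
$$\begin{aligned}
J_i={}&(1-B)R_i(\psi_1^{a_1},\bar\sigma_2)+B(1-B)R_i(\bar\sigma_1,\psi_2^{a_2})\\
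&+\frac{B^2}{4}\sum_s(1+\vartheta a_1s_1)(1+\vartheta a_2s_2)\,R_i(\bar\sigma_1+a_1\xi_1^s,\ \bar\sigma_2+a_2\xi_2^s).
\end{aligned}$$
Expand this in the monomials $1,a_1,a_2,a_1a_2$. Write $R_i''$ for the bilinear form $\partial_1\partial_2R_i$, and evaluate first derivatives at $\bar\sigma$. No product $\lambda_1\lambda_2$ appears, because $(1+s_1s_2)(1-s_1s_2)=0$.

The coefficient of $a_1a_2$ in $J_i$ is $B^2\vartheta\,dR_i(\bar\sigma)\xi$. The coefficients of $a_1$ in $J_1$ and of $a_2$ in $J_2$ are
$$\begin{aligned}
&\delta k_1+B^2\big[\lambda_1-\vartheta^2\lambda_2\,\partial_2R_1\omega_2+\vartheta\lambda_1R_1''(\omega_1,\xi_2)+\vartheta\lambda_2R_1''(\xi_1,\omega_2)\big],\\
&\delta k_2+B^2\big[\lambda_2+\vartheta^2\lambda_1\,\partial_1R_2\omega_1+\vartheta\lambda_1R_2''(\omega_1,\xi_2)-\vartheta\lambda_2R_2''(\xi_1,\omega_2)\big].
\end{aligned}$$
Here $k_1,k_2$ come from the first two phases and are bounded in terms of the stage game.

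Setting both coefficients to zero gives a linear system for $(\lambda_1,\lambda_2)$ with matrix $B^2(I+O(\delta))$. For $\delta$ small in terms of the stage game alone, it has a solution $\lambda_i=O(\delta)$, and all rules $\bar\sigma_i\pm\xi_i^s$ are valid.

With this choice, (7) shows that agent 1 gains by moving to $a_1=a_2$ and agent 2 by moving to $a_2=-a_1$. These moves form a four-cycle. Agent $i$ gains $2B^2\vartheta\,|dR_i(\bar\sigma)\xi|\ge c_G\kappa$ at each of its moves. ∎

## V. Example

This section proves Theorem 3. The agents first learn to guess each other's opening action from the messages. That turns the opening into a low-stakes game of matching pennies, in which NPG spirals outward. The oscillation eventually makes a side bet profitable, but NPG has already discarded the bets because they lose on average.

**The game.** The initial state is a pair of independent uniform signs $(p_1,p_2)$, and agent $i$ observes $p_i$. Actions are pairs $u_i=(a_i,c_i)\in\{\pm1\}\times\{-1,0,1\}$, with label $a_i$. Write $(B_i,C_i)$ for agent $i$'s action at time $0$, and put $A_i=p_iB_i$.

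From time $1$ onward, the state is frozen at $(p_i,B_i,C_i)_{i=1,2}$ and observations are blank. There is no local memory. Rewards and $\phi$ vanish at time $0$. At later times, with $b=1/20$,
$$\begin{aligned}
\phi&=a_1B_2+a_2B_1+C_1A_2+C_2A_1-\tfrac12\big(|C_1|+|C_2|\big),\\
r_1&=\phi+p_1a_2(A_2+b),\qquad r_2=\phi-p_2a_1A_1 .
\end{aligned}$$
Under private policies, each agent's play is independent of the other's initial sign. Hence $J_{d_1}=J_{d_2}=0$, and (1) holds.

The automaton has a start state and four absorbing states that store the first messages $s=(z_1^0,z_2^0)$. Later actions depend only on $s$ and fresh randomness. Later messages therefore add no information about the state, so beliefs given $w$ are exact.

**The iterates.** Let $h=2\eta\le1$ and $\tau_t=\tanh(h\varepsilon t)$. Below, $\{i,j\}=\{1,2\}$. We show by induction that at iteration $t$:

- in shared state $s$, the action $a_i$ has mean $\tau_ts_j$;
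- at the opening, $A_i$, $C_i$ and $p_i$ are independent.

Both statements hold for the uniform policy. If they hold at iteration $t$, then $B_j$ is uniform, so $\mathbb E[B_j|s]=\varepsilon s_j$. In state $s$, $Q_i$ equals $\varepsilon s_ja_i$ plus a term independent of the action. The update (3) gives the first statement at $t+1$.

Write $q_i=\mathbb EA_i=\tanh\theta_i$ and $\nu_i=\mathbb EC_i$. Since $\sum_{k\ge1}\beta^k=1$, the opening values are, up to terms independent of the action,
$$\begin{aligned}
Q_1&=A_1\big[\varepsilon\tau_t(q_2+b)+\nu_2\big]+C_1q_2-\tfrac12|C_1|,\\
Q_2&=A_2\big[-\varepsilon\tau_tq_1+\nu_1\big]+C_2q_1-\tfrac12|C_2|.
\end{aligned}$$
These are additive in $A_i$ and $C_i$ and do not otherwise involve $p_i$. This gives the second statement at $t+1$.

With $\Lambda_i^t=\sum_{k<t}q_i^k$ and $\theta^0=0$, the update therefore reads
$$\begin{aligned}
\theta_1^{t+1}&=\theta_1^t+h\big[\varepsilon\tau_t(q_2^t+b)+\nu_2^t\big],\\
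\theta_2^{t+1}&=\theta_2^t+h\big[-\varepsilon\tau_tq_1^t+\nu_1^t\big],\\
\Pr\nolimits_t(C_j=c)&\propto\exp\big(hc\Lambda_i^t-ht|c|/2\big).
\end{aligned}\tag{8}$$

**Lemma 4.** *There is an absolute constant $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and $0<h\le1$, the solution of (8) satisfies $|\Lambda_i^t|\le t/4$ for all $i,t$, and $\max_i|q_i^t|\to1$.*

**Proof of Theorem 3.** Let $0<\varepsilon\le\varepsilon_0$. By Lemma 4, $\Pr_t(C_j\ne0)\le2e^{-ht/4}\to0$. At iteration $t$, choose $i$ maximizing $|q_i^t|$. Agent $j$ can set $C_j=\operatorname{sign}q_i^t$ and leave the rest of its controller unchanged. Its normalized gain is
$$\tfrac12\big(|q_i^t|-\tfrac12\big)-o(1)\ \longrightarrow\ \tfrac14 .$$

If $\gamma=0$, then (8) gives $q^t=\nu^t=0$ for all $t$. Later actions stay uniform and the messages are uninformative. The only part of its return that an agent can change is the cost of its own bet. Since $\Pr_t(C_j\ne0)\le2e^{-ht/2}$, the gap tends to zero. ∎

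## VI. Appendix

### A. Proof of Lemma 1

Let $p,q$ be the two next-step laws, and let $\ell=\log(p/q)\in[-\lambda,\lambda]$ on their common support. Hoeffding's lemma gives
$$1=\mathbb E_pe^{-\ell}\le\exp\big(-\mathbb E_p\ell+\lambda^2/2\big),$$
so $\mathrm{KL}(p\|q)\le\lambda^2/2$. The chain rule and Pinsker's inequality give (i). Averaging (i) with weights $(1-\beta)\beta^k$ and applying Jensen's inequality gives the second bound in (ii).

For the first bound, let each chain restart from its initial law with probability $1-\beta$ at every step. Restrict both chains to their common set of reachable states. They are then irreducible, their stationary laws are the discounted occupancies $\rho,\rho'$, and their transition probabilities remain within a factor $e^\lambda$.

The Markov chain tree theorem [12] states that the stationary probability of $v$ is proportional to the total weight of the spanning trees directed toward $v$. The weight of a tree is the product of the transition probabilities on its edges. Each tree has fewer than $M$ edges, so $\rho\ge e^{-2\lambda M}\rho'$ pointwise. The total variation is thus at most $1-e^{-2\lambda M}\le2\lambda M$. ∎

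### B. Proof of Lemma 2

If $\lambda=\infty$, then $T=L$ and $S=a$, and the claims follow from (4). Otherwise, reflecting paths gives
$$\Pr(T=t,S=a)=e^{\lambda L}\Pr(T=t,S=-a)\quad\text{for all }t.$$
This proves independence and the formula for $\mathbb ES$. Reflection also shows that the law of $T$ is the same for both values of $a$. By Wald's identity and concavity of $\tanh$,
$$\mathbb ET=\frac{L\tanh(\lambda L/2)}{\tanh(\lambda/2)}\le L^2 .$$
Jensen's inequality and (4) give $\mathbb E\beta^T\ge\beta^{L^2}\ge\beta/4$. ∎

### C. Proof of Lemma 3

Write $N=2r+1$, and let $f(\varepsilon)$ be the mean of the majority. Then $f(0)=0$, and differentiating the binomial tail gives
$$f'(\varepsilon)=N\binom{2r}{r}4^{-r}(1-\varepsilon^2)^r\ge0 .$$
We have $\binom{2r}{r}4^{-r}\ge1/(2\sqrt N)$. For $\varepsilon\le N^{-1/2}$, we also have $(1-\varepsilon^2)^r\ge1-r/N\ge1/2$. Hence $f'\ge\sqrt N/4$ on that interval. Integration and monotonicity complete the proof. ∎

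### D. Proof of Lemma 4

All constants in $O(\cdot)$ are absolute. Define the energy
$$E(\theta)=\log\cosh\theta_1+\log\cosh\theta_2+b\theta_2 .$$
It has gradient $(q_1,q_2+b)$ and Hessian $0\prec\nabla^2E\preceq I$, and $E(0)=0$. Convexity and direct evaluation give
$$\min E<-0.001,\qquad E\le0.01\ \Rightarrow\ \max_i|q_i|\le\tfrac14,\qquad E\ge0.95\|\theta\|_1-2\log2.\tag{9}$$

The terms of (8) that contain $\varepsilon\tau_k$ form a vector orthogonal to $\nabla E$. Therefore
$$E(\theta^{k+1})-E(\theta^k)=h\big[q_1^k\nu_2^k+(q_2^k+b)\nu_1^k\big]+\mathcal R_k,\qquad
0\le\mathcal R_k\le\tfrac12\|\theta^{k+1}-\theta^k\|_2^2.\tag{10}$$

**The bets stay small.** We prove $|\Lambda_i^t|\le t/4$ by induction. It holds at $t=0$. Assume it holds through time $t$. For $k\le t$, (8) gives
$$|\nu_j^k|\le2\sinh(h|\Lambda_i^k|)\,e^{-hk/2}\le2h|\Lambda_i^k|\,e^{-hk/4}.$$
Let $Z_k=\max_{k'\le k}\|\theta^{k'}\|_\infty$. Since $|\Lambda_i^k|\le kZ_k$,
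$$Z_{k+1}\le\big(1+2h^2k\,e^{-hk/4}\big)Z_k+2h\varepsilon .$$
For $r=1,2$ and $h\le1$, we have $\sum_kh(hk)^re^{-hk/4}=O(1)$. Iterating the last inequality gives $Z_k=O(\varepsilon hk)$, and hence $|\nu_j^k|=O\big(\varepsilon(hk)^2e^{-hk/4}\big)$. In particular,
$$\sum_{k\le t}h\|\nu^k\|=O(\varepsilon),\qquad \|\theta^{k+1}-\theta^k\|=O(h\varepsilon)\quad(k\le t).\tag{11}$$
Summing (10) yields
$$-O(\varepsilon)\le E(\theta^k)\le O(\varepsilon+\varepsilon^2h^2k),\qquad k\le t+1.\tag{12}$$

Fix a sufficiently small absolute constant $c_0>0$, and then take $\varepsilon_0$ small. There are two cases.

If $t+1\le c_0/(\varepsilon h)^2$, then (12) gives $E(\theta^k)\le0.01$ for all $k\le t$. By (9), $|q_i^k|\le1/4$, and the induction step follows.

If $t+1>c_0/(\varepsilon h)^2$, then (9) and (12) give $\|\theta^{t+1}\|=O(1+\varepsilon^2h^2(t+1))$. Sum the first two lines of (8), and use (11) together with $\sum_k(1-\tau_k)=O(1/(\varepsilon h))$. We obtain
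$$|\Lambda_1^{t+1}|+|\Lambda_2^{t+1}+b(t+1)|
=O\Big(\frac1{\varepsilon h}+\varepsilon h(t+1)\Big)=O(\varepsilon)\,(t+1).$$
Since $b=1/20$, the induction step again follows for small $\varepsilon_0$. Thus the bound on $\Lambda_i^t$, and with it (11) and (12), holds for all $t$.

**The energy diverges.** Decreasing $\varepsilon_0$ if necessary, (12) gives $E(\theta^k)\ge-0.001>\min E$ for all $k$. By (11), the first term on the right of (10) is absolutely summable.

Suppose $E(\theta^k)$ does not tend to infinity. Then $\sum_k\mathcal R_k<\infty$ and $E(\theta^k)$ is bounded. By (9), the iterates lie in a compact set, and they stay away from the unique minimizer of $E$. Hence $\|\nabla E(\theta^k)\|_2$ is bounded away from zero. Since $\tau_k\to1$ and $\nu^k\to0$, the step lengths
$$\|\theta^{k+1}-\theta^k\|_2\ge h\varepsilon\tau_k\|\nabla E(\theta^k)\|_2-h\|\nu^k\|_2$$
are eventually bounded away from zero. The function $E$ is strongly convex on bounded sets, so $\mathcal R_k$ is eventually bounded away from zero as well. This contradicts summability.

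Therefore $E(\theta^k)\to\infty$. It follows that $\|\theta^k\|_\infty\to\infty$ and $\max_i|q_i^k|\to1$. ∎
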